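# Sharp Rates for Online Learning with Samples Drawn from Non-identical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fully online regularized kernel algorithm with a general convex loss when the marginal distributions of the samples converge at rate $t^{-b}$ in the dual of a Hölder space. We improve the exponent in the sample error theorem of Hu and Zhou (2009) and prove that each term of the new exponent is necessary. We then determine the minimax exponent of the excess risk in this model for every $b>0$, every approximation exponent $\beta$ and every polynomial growth rate of the loss. For the hinge loss the minimax rate is $T^{-\beta\min\{1,2b\}/(1+\beta)}$. The mean of the iterates attains it, and the last iterate attains it up to a logarithm. For regression we find the exact value of $b$ at which the rate of i.i.d. sampling is recovered.

**Keywords:** non-identical distributions, online learning, general convex loss, minimax rates, reproducing kernel Hilbert space

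## 1. Introduction

Smale and Zhou (2009) proposed a model of online learning in which the input distribution changes at every step and settles to a limit. Hu and Zhou (2009) analysed a regularized kernel algorithm with a general convex loss in this model. This paper finds the exact exponent in their main theorem and the best learning rates that the model allows.

### 1.1 The Sampling Model

Let $(X,d)$ be a separable metric space, let $Y\subset\mathbb R$ be compact, and fix $0<s\le1$. The Hölder norm is $\|f\|_{C^s}=\|f\|_\infty+\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$.

The samples $z_t=(x_t,y_t)$ are independent. The law $\rho^{(t)}$ of $z_t$ has marginal $\rho_X^{(t)}$ and conditional distributions $\rho_x$ that do not depend on $t$. Errors are measured under the law $\rho$ with the same conditional distributions and marginal $\rho_X$.

**Definition 1** *The marginals converge with index $b>0$ if*
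$$\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le C_0t^{-b},\qquad t\in\mathbb N.\tag{1}$$
*The conditional distributions are Lipschitz $s$ if*
$$\|\rho_x-\rho_{x'}\|_{(C^s(Y))^*}\le C_\rho\, d(x,x')^s,\qquad x,x'\in X.\tag{2}$$

### 1.2 The Algorithm and Its Sample Error

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$, and write $K_x=K(x,\cdot)$. The kernel condition is
$$\|K_x\|\le\kappa,\qquad\|K_x-K_{x'}\|\le\kappa_{2s}\,d(x,x')^s.\tag{3}$$
It gives $\|f\|_\infty\le\kappa\|f\|$ and $\|f\|_{C^s}\le(\kappa+\kappa_{2s})\|f\|$.

The loss $V:Y\times\mathbb R\to\mathbb R_+$ is convex in its second variable, and $\partial V$ is a measurable choice of subgradient. The loss has *incremental exponent* $p\ge0$ if
$$|\partial V(y,u)|\le N(1+|u|)^p,\qquad\|V(\cdot,u)\|_{C^s(Y)}\le N(1+|u|)^{p+1}.\tag{4}$$
Up to constants, this is Definition 23 of Hu and Zhou (2009).

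**Definition 2** *With $\lambda_t=\lambda_1t^{-\gamma}$, $\eta_t=\eta_1t^{-\alpha}$, $\lambda_1,\eta_1>0$ and $0<\alpha,\gamma<1$, the fully online algorithm starts at $f_1=0$ and sets*
$$f_{t+1}=f_t-\eta_tG_t,\qquad G_t=\partial V(y_t,f_t(x_t))K_{x_t}+\lambda_tf_t.\tag{5}$$

Let $\mathcal E(f)=\int V(y,f(x))\,d\rho$, and let $\mathcal E^*$ be its infimum over measurable functions. The regularizing function $f^V_\lambda$ minimizes $\mathcal E(f)-\mathcal E^*+\frac\lambda2\|f\|^2$ over $\mathcal H_K$, and the minimum value is $\mathcal D(\lambda)$. The approximation condition, with $0<\beta\le1$, is
$$\mathcal D(\lambda)\le\mathcal D_0\lambda^\beta,\qquad\lambda>0.\tag{6}$$

Theorem 26 of Hu and Zhou (2009) assumes these conditions, a Lipschitz condition on $\partial V$ at the origin, and restrictions on the step sizes. It states that $\mathbb E\|f_{T+1}-f^V_{\lambda_T}\|^2=O(T^{-\theta_0})$ with
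$$\theta_0=\min\{2-\gamma(3-\beta)-2\alpha,\ \ \alpha-\gamma(2p+1),\ \ b-\gamma(2+p)\}.\tag{7}$$
Our main result, Theorem 13, drops the Lipschitz condition and replaces $\theta_0$ by
$$\theta=\min\{2-\gamma(3-\beta)-2\alpha,\ \ \alpha-\gamma\max\{1,\nu\},\ \ b-\gamma(1+\nu)\},\qquad\nu:=\frac{(p+1)(1-\beta)}2,\tag{8}$$
with a logarithmic factor when $\nu=1$. The third term is always larger than in (7), and the second is larger whenever $p>0$. Theorem 14 shows that $\theta$ cannot be improved.

## 2. Optimal Error Bounds for Regression and Classification

We write $A\lesssim B$ when $A\le CB$ for a constant depending only on the numerical parameters in the hypotheses and in the algorithm. The letter $C$ denotes such constants, and $A\asymp B$ means $A\lesssim B\lesssim A$. We put $\bar f_T=\frac1T\sum_{t\le T}f_t$ and
$$M=(4+2^p)N,\qquad\eta_0=\min\Big\{\frac1{2\lambda_1},\ \frac1{2\kappa^2N(1+\kappa\sqrt{M/\lambda_1})^{(p-1)_+}}\Big\}.\tag{9}$$

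We call $r_T$ a *minimax lower bound* if the constants in the hypotheses can be fixed so that, for all large $T$, every estimator based on $z_1,\dots,z_T$ has expected error $\gtrsim r_T$ on some problem satisfying them. The estimator may know $X,d,K$ and $V$. The problem, including $X$ and $K$, may depend on $T$.

Later work in this sampling model has treated varying Gaussian kernels (Hu, 2011) and off-line classification (Guo and Shi, 2011). Chen et al. (2024) prove consistency for the least square loss with more general non-stationary data. We know of no earlier sharp result on the role of $b$. We begin with the learning rates, which show this role most directly.

### 2.1 Rates for Least Square and Insensitive Regression

Let $f_\rho(x)=\int y\,d\rho_x(y)$, and let $L_Kf=\int f(x)K_x\,d\rho_X$ act on $\mathcal H_K$.

**Theorem 3** *Assume (1), (3) and $f_\rho=L_K^{r-1/2}g$ with $\|g\|\le C_g$ and $\frac12<r\le\frac32$. Let $V(y,u)=(y-u)^2$, or let $V(y,u)=|y-u|$ with each $\rho_x$ uniform on $[f_\rho(x)-1,f_\rho(x)+1]$. Take $\gamma=\min\{b,\frac1{2r+1}\}$, $\alpha=1-\gamma$ and $\eta_1\lambda_1=1$. Then*
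$$\mathbb E\|f_{T+1}-f_\rho\|^2\lesssim T^{-(2r-1)\min\{b,\,1/(2r+1)\}}.$$
*Moreover, $T^{-(2r-1)b}$ is a minimax lower bound for this error.*

The i.i.d. rate $T^{-(2r-1)/(4r+2)}$ in the $\mathcal H_K$-norm (Tarrès and Yao, 2014) can therefore be guaranteed exactly when $b\ge\frac1{2r+1}$. Theorem 7 of Hu and Zhou (2009) requires $b>\frac{2r+2}{2r+1}$. For the insensitive loss, their Theorem 10 gives at best $T^{-(2r-1)/(6r+1)}$ in this norm.

### 2.2 Rates for Binary Classification

Let $Y=\{1,-1\}$, let $\mathcal R$ be the misclassification error under $\rho$, and let $f_c=\operatorname{sgn}f_\rho$. For the hinge loss, (6) follows from the condition used in Theorem 11 of Hu and Zhou (2009):
$$\inf_{f\in\mathcal H_K}\Big\{\|f-f_c\|_{L^1_{\rho_X}}+\frac\lambda2\|f\|^2\Big\}\le\mathcal D_0\lambda^\beta,\qquad\lambda>0.\tag{10}$$

**Theorem 4** *Let $V(y,u)=(1-yu)_+$. Assume (1), (3), (6) and $\|f_\rho\|_{C^s}\le C_\rho$. Take $\gamma=\frac{\min\{1,2b\}}{1+\beta}$, $\alpha=1-\gamma$ and $\eta_1\le\eta_0$. Then*
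$$\mathbb E\mathcal R(\operatorname{sgn}\bar f_T)-\mathcal R(f_c)\lesssim T^{-\gamma\beta},\qquad\mathbb E\mathcal R(\operatorname{sgn}f_T)-\mathcal R(f_c)\lesssim T^{-\gamma\beta}\log(eT).$$
*The rate $T^{-\gamma\beta}$ is a minimax lower bound. For $b\le\frac12$ it is one even under (10).*

Hu and Zhou (2009) obtained the exponent $\min\{\frac\beta4,\frac18+\frac\beta{24},\frac b2-\frac14\}$ for $b>\frac12$ and asked what happens for small $b$. Theorem 4 answers this question. On their whole range the non-identical sampling costs nothing, and below it the optimal exponent is $2b\beta/(1+\beta)$.

For i.i.d. samples the exponent $\beta/(1+\beta)$ is known; see Lin and Zhou (2018) for the unregularized online algorithm. We do not claim optimality under the stronger condition (10) when $b>\frac12$.

### 2.3 Rates for a General Loss

The bound for the last iterate uses one more property of the loss. Let $\pi$ be the truncation to $[-M',M']$ for some $M'\in(0,\infty]$, and suppose that
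$$V(y,\pi u)\le V(y,u),\qquad|\partial V(y,u)|^2\le N'\big\{1+(1+|u|)^{(p-1)_+}[V(y,u)-V(y,\pi u)]\big\}.\tag{11}$$
Lipschitz losses satisfy (11) with $M'=\infty$. The losses $|y-u|^{p+1}$, and $(1-yu)_+^{p+1}$ with $y=\pm1$, satisfy it with $M'=\max|y|$. Indeed, for them the square bracket is $\gtrsim(1+|u|)^{p+1}$ wherever $|\partial V|$ is large.

**Theorem 5** *Assume (1)–(4) and (6). Let $0<\gamma\le\min\{\frac1{1+\beta},\frac b{\beta+\nu}\}$ and $\alpha=1-\gamma$. Suppose that either*

*(i) $\gamma<\frac2{p+1}$ and $\eta_1\le\eta_0$, or*

*(ii) $\gamma<\frac1{\beta+\nu}$, and step $t$ of (5) is followed by projection onto the ball $\|f\|^2\le2\mathcal D_0\lambda_t^{\beta-1}$.*

*Then $\mathbb E\mathcal E(\bar f_T)-\mathcal E^*\lesssim T^{-\gamma\beta}$. If (11) holds, then also $\mathbb E\mathcal E(f_T)-\mathcal E^*\lesssim T^{-\gamma\beta}\log(eT)$.*

**Theorem 6** *For each $p\ge0$ there is a loss satisfying (4) for which, under (1)–(3) and (6), the excess risk has the minimax lower bound $T^{-\gamma_*\beta}$, where*
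$$\gamma_*=\min\Big\{\frac1{1+\beta},\ \frac{\min\{b,1\}}{\beta+\nu}\Big\}.$$

Thus the minimax exponent over losses with incremental exponent $p$ is $\gamma_*\beta$. If $b<1$ or $\nu<1$, case (ii) allows $\gamma=\gamma_*$ and the bounds agree up to constants. Otherwise it allows every $\gamma<\gamma_*$. No projection is needed when $\gamma_*<\frac2{p+1}$, which includes all $p<1+2\beta$. For comparison, the exponent in Theorem 29 of Hu and Zhou (2009) is at most $2\beta/(5+10p+5\beta)$.

## 3. Key Analysis for One Step of the Algorithm

Assume (1)–(4) and (6) throughout this section. Let $\mathcal E_t(f)=\int V(y,f(x))\,d\rho^{(t)}$, and let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. Put
$$F_t(f)=\mathcal E(f)-\mathcal E^*+\tfrac{\lambda_t}2\|f\|^2,\qquad\widetilde F_t(f)=\mathcal E_t(f)-\mathcal E^*+\tfrac{\lambda_t}2\|f\|^2,$$
$$a_t=\eta_t\lambda_t,\qquad R_t=t^{\gamma(1-\beta)/2},\qquad\Delta_t=t^{-b}R_t^{p+1}=t^{-b+\gamma\nu},\qquad\sigma_t=t^{-\alpha+\gamma(\nu-1)_+}\ell_t.$$
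Here $\ell_t=\log(et)$ if $\nu=1$, and $\ell_t=1$ otherwise. By (6), $\|f^V_\lambda\|^2\le2\mathcal D_0\lambda^{\beta-1}$. In particular $\|f^V_{\lambda_t}\|\le c_1R_t$, where $c_1=(2\mathcal D_0\lambda_1^{\beta-1})^{1/2}$.

### 3.1 The Error Caused by Non-identical Distributions

We compare the two risks only on a ball of radius $R_t$, and use convexity outside it.

**Lemma 7** *For $f\in C^s(X)$,*
$$|\mathcal E_t(f)-\mathcal E(f)|\lesssim t^{-b}(1+\|f\|_{C^s})^{p+1}.\tag{12}$$
*For $f\in\mathcal H_K$,*
$$\widetilde F_t(f)\ge\mathcal D(\lambda_t)-C\Delta_t\big(1+\|f-f^V_{\lambda_t}\|/R_t\big).\tag{13}$$

**Proof** Let $I(x)=\int V(y,f(x))\,d\rho_x(y)$. By (4), $\|I\|_\infty\le N(1+\|f\|_\infty)^{p+1}$. By (4) and (2),
$$|I(x)-I(x')|\le N(1+\|f\|_\infty)^p|f(x)-f(x')|+C_\rho N(1+\|f\|_\infty)^{p+1}d(x,x')^s.$$
Applying (1) to $I$ gives (12).

It follows that $|\widetilde F_t-F_t|\le C\Delta_t$ on the ball of radius $R_t$ about $f^V_{\lambda_t}$, which proves (13) there. For $f$ outside the ball, let $\tau=R_t/\|f-f^V_{\lambda_t}\|$. Then
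$$\mathcal D(\lambda_t)-C\Delta_t\le\widetilde F_t\big((1-\tau)f^V_{\lambda_t}+\tau f\big)\le(1-\tau)(\mathcal D(\lambda_t)+C\Delta_t)+\tau\widetilde F_t(f).$$
Hence $\widetilde F_t(f)\ge\mathcal D(\lambda_t)-2C\Delta_t/\tau$. ■

### 3.2 The Error Caused by Varying Regularization Parameters

The next estimate is a form of Theorem 20 of Hu and Zhou (2009); see also Ye and Zhou (2007).

**Lemma 8** *For $\mu\ge\lambda>0$,*
$$\|f^V_\lambda-f^V_\mu\|\le\frac{\mu-\lambda}{\mu+\lambda}\big(\|f^V_\lambda\|+\|f^V_\mu\|\big).$$

**Proof** Adding the strong convexity inequalities at the two minimizers gives $\frac{\mu+\lambda}2\|f^V_\lambda-f^V_\mu\|^2\le\frac{\mu-\lambda}2(\|f^V_\lambda\|^2-\|f^V_\mu\|^2)$. Factor the difference of squares and use the triangle inequality. ■

### 3.3 The Error Caused by Large Gradients

A crude bound on the iterates is needed first. It will not enter the rates.

**Definition 9** *The iterates are stable if $\|f_t\|\le C_1t^\chi$ for all $t$ and all samples, where $\gamma(1-\beta)/2\le\chi\le\gamma$ and $\alpha>\chi(p-1)_+$.*

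**Lemma 10** *If $\alpha>\gamma(p-1)_+/2$ and $\eta_1\le\eta_0$, then $\|f_t\|^2\le M/\lambda_t$ for all $t$. Thus the iterates are stable with $\chi=\gamma/2$.*

**Proof** The bound holds for $t=1$. Assume it at $t$, and put $u=f_t(x_t)$ and $v=\partial V(y_t,u)$. Convexity gives $vu\ge V(y_t,u)-V(y_t,0)\ge-N$, so $|vu|\le vu+2N$. Treating $|u|\le1$ and $|u|>1$ separately gives $|v|\le2^pN+|vu|$. Hence $|v|(1+|u|)\le2vu+M$.

Since $|u|\le\kappa\sqrt{M/\lambda_1}\,t^{\gamma/2}$, conditions (4) and (9) yield
$$2\eta_t\kappa^2v^2\le2\eta_t\kappa^2N(1+|u|)^{(p-1)_+}(2vu+M)\le2vu+M.$$
As $a_t\le\frac12$, we obtain
$$\|f_{t+1}\|^2\le(1-2a_t+2a_t^2)\|f_t\|^2-2\eta_tvu+2\eta_t^2\kappa^2v^2\le(1-a_t)\frac M{\lambda_t}+\eta_tM\le\frac M{\lambda_{t+1}}.\qquad■$$

The next lemma bounds a squared subgradient by the gaps in the subgradient inequality at points of different sizes. It needs no smoothness.

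**Lemma 11** *Let $r_j=r_02^j$ with $r_0\ge1$. Suppose that $|u|\le r_J$ and $|w_j|\le r_j$ for $0\le j\le J$. Put $v=\partial V(y,u)$ and $B(w)=V(y,w)-V(y,u)-v(w-u)\ge0$. Then, with $c_2$ depending only on $N,p,r_0$,*
$$v^2\le c_2\Big\{1+\sum_{j=0}^J2^{j(p-1)}B(w_j)\Big\}.$$

**Proof** We may assume $|v|>2N(1+2r_0)^p$. Take the largest $j\le J$ with $|v|>2N(1+2r_j)^p$. Since $|v|\le N(1+r_J)^p$, we have $j<J$. Maximality then gives $|v|\le2N(5r_0)^p2^{jp}$.

The point $w'=w_j+r_j\operatorname{sgn}v$ satisfies $|w'|\le2r_j$, so
$$0\le B(w')\le B(w_j)+r_jN(1+2r_j)^p-r_j|v|\le B(w_j)-r_j|v|/2.$$
Therefore $2^{j(p-1)}B(w_j)\ge2^{jp}|v|/2\ge v^2/(4N(5r_0)^p)$. ■

To make these gaps appear, we compare $f_t$ with a mixture of points on the regularization path, most of whose weight lies on $f^V_{\lambda_t}$.

**Proposition 12** *Suppose that the iterates are stable and $b\ge\gamma(\beta+\nu)$. For each $Q\ge1$ there are $t_0\lesssim1$ and deterministic $h_t\in\mathcal H_K$ such that, for $t\ge t_0$,*
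$$\|h_t\|\le c_1R_t,\qquad\|h_{t+1}-h_t\|\lesssim R_t/t,\qquad\|h_t-f^V_{\lambda_t}\|^2\lesssim\sigma_t/\lambda_t.\tag{14}$$
*Moreover, $e_t=f_t-h_t$ and $W_t=\mathbb E_t[\langle G_t,e_t\rangle-Q\eta_t\|G_t\|^2]$ satisfy*
$$W_t\ge\widetilde F_t(f_t)-\mathcal D(\lambda_t)+\tfrac{\lambda_t}2\|e_t\|^2-C(\sigma_t+\Delta_t),\tag{15}$$
$$W_t\ge\tfrac{\lambda_t}4\|e_t\|^2-C(\sigma_t+\Delta_t).\tag{16}$$
*The constants, other than $c_1$, may depend on $Q$.*

**Proof** We proceed in three steps.

*Step 1: the mixture.* For $j\ge0$ let $\mu_j=\lambda_12^{-2j/(1-\beta)}$, with $\mu_j=0$ if $\beta=1$. Set $g_{j,t}=f^V_{\max\{\mu_j,\lambda_t\}}$. Then $\|g_{j,t}\|\le c_1\min\{2^j,R_t\}$, and $g_{j,t}=f^V_{\lambda_t}$ when $2^j\ge R_t$. Take $c_2$ from Lemma 11 with $r_0=\max\{1,\kappa c_1\}$, and define
$$\omega_{j,t}=2Q\kappa^2c_2\,\eta_t2^{j(p-1)},\qquad h_t=f^V_{\lambda_t}+\sum_{j\ge0}\omega_{j,t}(g_{j,t}-f^V_{\lambda_t}).$$
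Let $J_t$ be the least integer with $2^{J_t}\ge\max\{R_{t+1},\kappa C_1t^\chi\}$. Terms with $j>J_t$ vanish in both $h_t$ and $h_{t+1}$. By stability,
$$\Omega_t:=\sum_{j\le J_t}\omega_{j,t}\lesssim t^{-\alpha+\chi(p-1)_+}\log(et)\to0.$$
Choose $t_0$ so that $\Omega_t\le1$ for $t\ge t_0$. Then $h_t$ is the convex combination of $f^V_{\lambda_t}$, with weight $1-\Omega_t$, and the $g_{j,t}$, $j\le J_t$, with weights $\omega_{j,t}$. We write $\operatorname{Av}\Psi$ for the corresponding average of a functional $\Psi$ over these points.

*Step 2: proof of (14).* The first bound follows by convexity. By Lemma 8, $f^V_{\lambda_t}$ and each $g_{j,t}$ move by at most $CR_t/t$ when $t$ increases by one. Also $|\omega_{j,t+1}-\omega_{j,t}|\le\omega_{j,t}/t$. Together with $\Omega_t\le1$, this gives the second bound.

If $2^j<R_t$, then $\mu_j>\lambda_t$ and so $F_t(g_{j,t})\le\mathcal D(\mu_j)$. Since $p-1-\frac{2\beta}{1-\beta}=\frac{2(\nu-1)}{1-\beta}$,
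$$\operatorname{Av}F_t-\mathcal D(\lambda_t)\lesssim\eta_t\sum_{2^j<R_t}2^{2j(\nu-1)/(1-\beta)}\lesssim\sigma_t.\tag{17}$$
The sum is empty if $\beta=1$. As $F_t(h_t)\le\operatorname{Av}F_t$, strong convexity of $F_t$ gives the third bound.

*Step 3: proof of (15) and (16).* Let $\Lambda_t(f)=V(y_t,f(x_t))+\frac{\lambda_t}2\|f\|^2$. Take $v$ and $B$ as in Lemma 11, with $y=y_t$ and $u=f_t(x_t)$. For every $g\in\mathcal H_K$ we have the identity
$$\langle G_t,f_t-g\rangle=\Lambda_t(f_t)-\Lambda_t(g)+\tfrac{\lambda_t}2\|f_t-g\|^2+B(g(x_t)).$$
Average it over the mixture. Jensen's inequality and Lemma 11 with $J=J_t$ give
$$\langle G_t,e_t\rangle\ge\Lambda_t(f_t)-\operatorname{Av}\Lambda_t+\tfrac{\lambda_t}2\|e_t\|^2+2Q\kappa^2\eta_t(v^2-c_2).$$
Stability gives $\lambda_t\|f_t\|\lesssim1$, so $\|G_t\|^2\le2\kappa^2v^2+C$. Hence
$$W_t\ge\widetilde F_t(f_t)-\operatorname{Av}\widetilde F_t+\tfrac{\lambda_t}2\|e_t\|^2-C\eta_t.$$
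By (12), $\operatorname{Av}\widetilde F_t\le\operatorname{Av}F_t+C\Delta_t$. Now (17) and $\eta_t\lesssim\sigma_t$ prove (15).

Finally, $\|f_t-f^V_{\lambda_t}\|\le\|e_t\|+2c_1R_t$. By (13) and Young's inequality,
$$\widetilde F_t(f_t)-\mathcal D(\lambda_t)\ge-\tfrac{\lambda_t}4\|e_t\|^2-C\Delta_t-C\Delta_t^2/(\lambda_tR_t^2).$$
The condition on $b$ says that $\Delta_t\le t^{-\gamma\beta}\asymp\lambda_tR_t^2$. So (16) follows from (15). ■

## 4. Sharp Bounds for the Sample Error in the $\mathcal H_K$-norm

We can now prove the main result.

**Theorem 13** *Suppose that:*

1. *the kernel satisfies (3);*
2. *the loss satisfies (4);*
3. *the distributions satisfy (1) and (2);*
4. *the approximation error satisfies (6);*
5. *$\alpha>\gamma(p-1)_+/2$ and $\eta_1\le\eta_0$.*

*If the exponent $\theta$ in (8) is positive, then*
$$\mathbb E\|f_{T+1}-f^V_{\lambda_T}\|^2\lesssim T^{-\theta}\ell_T,$$
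*where $\ell_T=\log(eT)$ if $\nu=1$ and $\ell_T=1$ otherwise. Assumption 5 may be replaced by stability of the iterates.*

Under the hypotheses of Theorem 26 of Hu and Zhou (2009), we have $\alpha>(2p+1)\gamma$, and their Lemma 24 gives $\|f_t\|\lesssim1/\lambda_t$. The iterates are then stable with $\chi=\gamma$. So Theorem 13 covers every case in which their bound tends to zero.

**Proof** The iterates are stable by Lemma 10. From $\theta>0$ we get $\alpha+\gamma<1$ and $b>\gamma(\beta+\nu)$. Apply Proposition 12 with $Q=1$. For large $t$, (5) and (16) give
$$\mathbb E_t\|f_{t+1}-h_t\|^2\le\|e_t\|^2-2\eta_tW_t\le(1-a_t/2)\|e_t\|^2+C\eta_t(\sigma_t+\Delta_t).\tag{18}$$
We also have
$$\|e_{t+1}\|^2\le(1+a_t/4)\|f_{t+1}-h_t\|^2+(1+4/a_t)\|h_{t+1}-h_t\|^2.$$
With (14), it follows that
$$\mathbb E\|e_{t+1}\|^2\le\Big(1-\frac{a_t}4\Big)\mathbb E\|e_t\|^2+Ca_t\Big\{\frac{R_t^2}{(ta_t)^2}+\frac{\sigma_t}{\lambda_t}+\frac{\Delta_t}{\lambda_t}\Big\}.$$
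The three terms in braces decay with the three exponents in (8). So the last summand is at most $C_2a_tw_t$, where $w_t=t^{-\theta}\ell_t$.

Since $ta_t\to\infty$, we have $w_{t+1}\ge(1-a_t/8)w_t$ from some $t_1\lesssim1$ on. Choose $C_3\ge8C_2$ with $\mathbb E\|e_{t_1}\|^2\le C_3w_{t_1}$, as stability allows. Induction gives $\mathbb E\|e_t\|^2\le C_3w_t$ for all $t\ge t_1$.

By (18), $\mathbb E\|f_{T+1}-h_T\|^2\lesssim w_T$. By (14), $\|h_T-f^V_{\lambda_T}\|^2\lesssim w_T$. This proves the bound for $T\ge t_1$, and stability covers smaller $T$. ■

The following converse is proved in the appendix.

**Theorem 14** *For each $p\ge0$ there is a classification loss satisfying (4), equal to the hinge loss if $p=0$, with the following property. Fix $s,\beta,b$ and algorithm parameters satisfying Assumption 5 with $\kappa=2$, such that $\theta>0$. Then for every large $T$ there is a problem on a finite set $X$, satisfying Assumptions 1–4 with constants independent of $T$, for which*
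$$\mathbb E\|f_{T+1}-f^V_{\lambda_T}\|^2\gtrsim T^{-\theta}.$$
*The part $T^{-b+\gamma(1+\nu)}$ of this bound holds for every estimator of $f^V_{\lambda_T}$.*

**Remark 15** Tracking the regularization path by a one-step recursion comes from Ye and Zhou (2007), Hu and Zhou (2009) and Tarrès and Yao (2014). The convexity argument in Lemma 7 is a standard device in M-estimation (van de Geer, 2002). For losses with Hölder continuous derivatives, where $p\le1$, gradients have been bounded through function values or convexity gaps by Ying and Zhou (2017) and Lei et al. (2018). The new ingredients are Lemma 11 and the mixture $h_t$, which handle nonsmooth losses of any polynomial growth, together with the examples proving sharpness.

## 5. Learning Rates for General Losses, Classification and Regression

Optimal learning rates use $\alpha+\gamma=1$, so that $a_t=a_1/t$. We prove the upper bounds here and the lower bounds in the appendix.

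### 5.1 Proof of Theorem 5

In case (i) the iterates are stable by Lemma 10. In case (ii) they are stable with $\chi=\gamma(1-\beta)/2$, because
$$(1-\beta)(p-1)/2=\beta+\nu-1.\tag{19}$$
The proof of Proposition 12 does not use the update rule, so it applies in both cases. The ball in (ii) has radius $c_1R_t$ and contains $h_t$ and $f_1,\dots,f_t$. Thus, for any of these points $g$ and in both cases,
$$\|f_{t+1}-g\|^2\le\|f_t-g\|^2-2\eta_t\langle G_t,f_t-g\rangle+\eta_t^2\|G_t\|^2.\tag{20}$$
We also have
$$\sigma_t+\Delta_t\lesssim t^{-\gamma\beta}\asymp\lambda_tR_t^2.\tag{21}$$
For $\Delta_t$ this follows from $\gamma\le b/(\beta+\nu)$. For $\sigma_t$ it follows from $\alpha\ge\gamma\beta$ if $\nu<1$, and from stability and (19) if $\nu\ge1$. Below, $t$ and $T$ are large; stability covers the initial steps.

*Step 1: moments.* Fix an integer $k\ge(p+1)/2$. Put
$$U_t=R_t^2+\|e_t\|^2,\qquad U_t'=R_t^2+\|f_{t+1}-h_t\|^2.$$
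By (4), stability and $\|h_t\|\le c_1R_t$, we have $\eta_t\|G_t\|\lesssim1+\|f_t\|\lesssim U_t^{1/2}$, with constants independent of $Q$. So $\xi=-2\eta_t\langle G_t,e_t\rangle+\eta_t^2\|G_t\|^2$ satisfies $|\xi|\lesssim\eta_t\|G_t\|U_t^{1/2}\lesssim U_t$. By (20) and the binomial formula,
$$(U_t')^k\le(U_t+\xi)^k\le U_t^k-2k\eta_tU_t^{k-1}\big[\langle G_t,e_t\rangle-C_4\eta_t\|G_t\|^2\big],$$
where $C_4$ does not depend on $Q$. Fix $Q=\max\{1,C_4\}$. Then (16) and (21) give
$$\mathbb E_t(U_t')^k\le U_t^k-\tfrac k2a_tU_t^{k-1}(U_t-CR_t^2)\le(1-a_t/4)U_t^k+Ca_tR_t^{2k}.$$

By (14), $U_{t+1}^{1/2}\le(U_t')^{1/2}+CR_t/t$. Apply $(x+y)^{2k}\le(1-\varepsilon)^{1-2k}x^{2k}+\varepsilon^{1-2k}y^{2k}$ with $\varepsilon=a_t/(16k)$. Since $a_t\asymp1/t$,
$$\mathbb EU_{t+1}^k\le(1-a_t/8)\mathbb EU_t^k+Ca_tR_t^{2k}.$$
As $R_t$ is nondecreasing, induction gives $\mathbb EU_t^k\lesssim R_t^{2k}$. Hence $\mathbb E\|f_t\|^{2k}\lesssim R_t^{2k}$.

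Write $q_t=\mathbb E\mathcal E(f_t)-\mathcal E^*\ge0$ and $n=\lceil T/2\rceil$. By (12) and (21),
$$|\mathbb E\widetilde F_t(f_i)-q_i|\lesssim T^{-\gamma\beta},\qquad n\le i,t\le T.\tag{22}$$

*Step 2: the mean.* For $n\le t\le T$, (15), (21) and (22) give $q_t\le\mathbb EW_t+CT^{-\gamma\beta}$. By (20), (14) and Step 1,
$$2\eta_t\mathbb EW_t\le\mathbb E\|e_t\|^2-\mathbb E\|e_{t+1}\|^2+CR_t^2/t.$$
Sum over $t$, using $\eta_t\asymp\eta_T$ and $R_T^2/\eta_T\asymp T^{1-\gamma\beta}$. This gives
$$\sum_{t=n}^Tq_t\lesssim T^{1-\gamma\beta}.\tag{23}$$
Since $\gamma\beta<1$, adding dyadic blocks gives the same bound for $\sum_{t\le T}q_t$. Convexity proves the claim for $\bar f_T$.

*Step 3: the last iterate.* We use the suffix averaging argument of Shamir and Zhang (2013), which Lin and Zhou (2018) also applied to kernel algorithms. For $n\le i\le t\le T$ we have $\mathbb E_t\langle G_t,f_t-f_i\rangle\ge\widetilde F_t(f_t)-\widetilde F_t(f_i)$. Sum (20) with $g=f_i$ over $t=i,\dots,T$ and use (22):
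$$\sum_{t=i}^T\eta_t(q_t-q_i)\le\Gamma H_i,\qquad H_i=\sum_{t=i}^T\eta_t,\qquad\Gamma=CT^{-\gamma\beta}+\max_{n\le t\le T}\eta_t\mathbb E\|G_t\|^2.$$
So $S_i=H_i^{-1}\sum_{t=i}^T\eta_tq_t$ satisfies $S_i\le q_i+\Gamma$. From $H_{i+1}S_{i+1}=H_iS_i-\eta_iq_i$ we get $S_{i+1}\le S_i+\Gamma\eta_i/H_{i+1}$. With (23),
$$q_T=S_T\le S_n+C\Gamma\log T\lesssim\Gamma\log T.$$

Truncation does not increase the Hölder norm, and $\mathcal E(\pi f_t)\ge\mathcal E^*$. So (12) and Step 1 give $\mathbb E[\mathcal E_t(f_t)-\mathcal E_t(\pi f_t)]\le q_t+C\Delta_t$. Put $c=\alpha-\chi(p-1)_+>0$. Then (11) and stability yield
$$\Gamma\lesssim T^{-\gamma\beta}+T^{-c}\max_{n\le t\le T}q_t.$$
Hence $q_t^*=q_tt^{\gamma\beta}/\log(et)$ satisfies $q_T^*\le C+\frac12\max_{t\le T}q_t^*$ for all large $T$. It is therefore bounded. ■

### 5.2 Proof of the Upper Bounds in Theorem 4

Since $\rho_x(\{y\})=(1+yf_\rho(x))/2$, condition (2) holds. The hinge loss satisfies (4) with $p=0$, and it satisfies (11). Here $\beta+\nu=(1+\beta)/2$, so Theorem 5(i) applies. The result follows from the inequality $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E^*$, which holds for the hinge loss and every measurable $f$ (Zhang, 2004). ■

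### 5.3 Proof of the Upper Bound in Theorem 3

We have $\int\partial V(y,u)\,d\rho_x(y)=\psi(u-f_\rho(x))$, where $\psi(u)=2u$ for the first loss and $\psi(u)=\max\{-1,\min\{1,u\}\}$ for the second. In both cases $\psi$ is nondecreasing and equals $cu$ on $[-1,1]$, with $c\in\{1,2\}$.

In this proof let $h_t=f_\rho-\lambda_t(cL_K+\lambda_t)^{-1}f_\rho$ and $e_t=f_t-h_t$. The spectral theorem gives
$$cL_K(h_t-f_\rho)+\lambda_th_t=0,\qquad\|h_t-f_\rho\|\lesssim\lambda_t^{r-1/2},\qquad\|h_{t+1}-h_t\|\lesssim\lambda_t^{r-1/2}/t.$$
Let $L_K^{(t)}$ be the operator associated with $\rho_X^{(t)}$. The Hölder norm is submultiplicative, so (1) and (3) give $\|L_K^{(t)}-L_K\|\lesssim t^{-b}\lesssim\lambda_t$.

For large $t$ we have $\|h_t-f_\rho\|_\infty\le1$. Monotonicity of $\psi$ then gives
$$\mathbb E_t\langle G_t,e_t\rangle\ge c\big\langle(L_K^{(t)}-L_K)(h_t-f_\rho),e_t\big\rangle+\lambda_t\|e_t\|^2\ge\tfrac34\lambda_t\|e_t\|^2-C\lambda_t^{2r}.$$
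Put $q=(2r-1)\gamma\le\frac12$. We have $\|G_t\|^2\lesssim1+\|e_t\|^2$, and $\eta_t^2\lesssim t^{-1-q}$ because $(2r+1)\gamma\le1$. Combine these facts with $a_t=1/t$ and
$$\|e_{t+1}\|^2\le\big(1+\tfrac1{4t}\big)\|f_{t+1}-h_t\|^2+(1+4t)\|h_{t+1}-h_t\|^2.$$
For large $t$ this gives $\mathbb E\|e_{t+1}\|^2\le(1-1/t)\mathbb E\|e_t\|^2+Ct^{-1-q}$. Multiplying by $t$ and summing gives $\mathbb E\|e_{T+1}\|^2\lesssim T^{-q}$. Since $\|h_{T+1}-f_\rho\|^2\lesssim T^{-q}$ as well, the bound follows. ■

## Appendix A.

This appendix proves the lower bounds. The examples share the following features.

*The space.* The finite set $X$ is divided into cells, which are single points unless stated otherwise. Distinct points have $d^s=\tau\le1$ within a cell and $d^s=1$ across cells. This defines an ultrametric. Moving total mass $m$ within cells changes a marginal by at most $m\tau$ in $(C^s(X))^*$. Condition (2) holds with $C_\rho=2$ whenever $\rho_x$ is constant on cells. We take $\rho_X^{(t)}=\rho_X$ unless stated otherwise.

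*The kernel.* We take $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for Euclidean features with $|\Phi|\le2$ that differ by at most $2\tau$ within a cell. Then (3) holds. A vector $w$ defines the function $\langle w,\Phi\rangle$, whose norm is at most $|w|$. Equality holds on the span of the features, which contains the iterates $w_t$ and the regularizing functions.

*The loss.* Let $\phi$ be continuous, equal to $(1-u)_+$ for $u\ge-1$, and of slope $-2^{jp}$ on $(-2^j,-2^{j-1})$ for $j\ge1$. Then $V(y,u)=\phi(yu)$ is convex and satisfies (4) on $Y=[-1,1]$ and on $Y=\{1,-1\}$. For $p=0$ it is the hinge loss. Any unassigned mass is put on a point with $\Phi=0$ and fair labels $\pm1$, which contributes no excess risk and no loss gradient.

*The approximation error.* Suppose that $\mathcal E(0)-\mathcal E^*\lesssim m$ and that $\mathcal E^*$ is attained by a function of norm $\lesssim R$. Then $\mathcal D(\lambda)\lesssim\min\{m,\lambda R^2\}\le m^{1-\beta}R^{2\beta}\lambda^\beta$. So (6) holds provided that
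$$m^{1-\beta}R^{2\beta}\lesssim1.\tag{24}$$

### A.1 Proof of Theorem 14

Write $\lambda=\lambda_T$, $\eta=\eta_T$, $a=a_T$ and $\epsilon=T^{-b}$. Let $R$ be the power of two in $[2R_T,4R_T)$. Put $m=\lambda R^2$ and $\mu=\lambda R^{1-p}\le m$. Then $m\to0$ and (24) holds. Moreover,
$$T^{-\theta}\asymp\max\big\{R^2/(Ta)^2,\ \ \eta/\lambda,\ \ \eta R^{p+1},\ \ \epsilon R^{p+1}/\lambda\big\}.$$
We give an example for each term. Let $n=\lfloor1/(8a)\rfloor$, so that $n\to\infty$ and $n=o(T)$. For large $T$,
$$\prod_{T-2n<t\le T}(1-a_t)\ge1-4na\ge\tfrac12.\tag{25}$$

*First term.* Put mass $m$ on a point with feature $1/R$ and label $1$. The value $w=R$ attains $\mathcal E^*$ and equals $f^V_\lambda$. The iterates are nonnegative, and $\mathbb Ew_{t+1}\le(1-a_t)\mathbb Ew_t+\eta_t\lambda R$. So $\zeta_t=1-\mathbb Ew_t/R$ satisfies
$$\zeta_{t+1}\ge(1-a_t)\zeta_t+a_t(1-\lambda/\lambda_t).$$
All terms are nonnegative for $t\le T$, and $1-\lambda/\lambda_t\ge\gamma n/T$ for $T-2n<t\le T-n$. By (25), $\zeta_{T+1}\ge\gamma an^2/(2T)\gtrsim1/(Ta)$. Jensen's inequality gives $\mathbb E(w_{T+1}-R)^2\gtrsim R^2/(Ta)^2$.

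*Second term.* Take the uniform distribution on $T^2$ points with orthonormal features and fair labels. Then $f^V_\lambda=0$ and $\mathcal D\equiv0$. With probability at least $\frac12$, no point is drawn twice by time $T$. On this event each step adds a new coordinate of size $\eta_t$. By (25), $\|f_{T+1}\|^2\ge n\eta^2/4\gtrsim\eta/\lambda$.

*Third term.* Work in $\mathbb R^2\times\mathbb R^{n'}$, with $n'\ge4T$ so large that $R/n'\le\eta R^p/4$. Put mass $8m$ on $(1,1,0)/(4R)$ with label $1$. Put mass $\mu/n'$ on each $(1,0,\mathbf e_i)$ with label $-1$, where the $\mathbf e_i$ are the coordinate vectors. The vector $(-1,1+4R,0)$ attains $\mathcal E^*$. The regularizing function is
$$w=\Big(R,\ 2R,\ -\frac R{n'}\sum_i\mathbf e_i\Big).$$
Indeed, its values at these points are $3/4$ and $R-R/n'$. The loss has slopes $-1$ and $R^p$ there, so the gradient of $F_T$ vanishes.

Let $T-n<t\le T$. Theorem 13 and Lemma 8 give $\mathbb E|w_t-w|^2=o(R^2)$, uniformly in $t$ and $n'$. So the first coordinate of $w_t$ is at least $3R/4$ with probability at least $\frac12$. Let $A_t$ be the event that this happens and that $x_t$ is a point $(1,0,\mathbf e_i)$ drawn at no other time up to $T$. Then $\mathbb P(A_t)\ge\mu/2-\mu T/n'\ge\mu/4$.

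On $A_t$ the subgradient at step $t$ is at least $R^p$. By (25), the $\mathbf e_i$-coordinate of $w_{T+1}-w$ then has size at least $\eta R^p/4$. Different times give different coordinates. Hence
$$\mathbb E|w_{T+1}-w|^2\gtrsim n\mu\eta^2R^{2p}\asymp\eta R^{p+1}.$$

*Fourth term.* We construct marginals $\rho_X^\pm$ at distance at most $2\epsilon$, with common conditional distributions, whose regularizing functions satisfy
$$|w^+-w^-|^2\gtrsim\epsilon R^{p+1}/\lambda.\tag{26}$$
For either limit we may then take $\rho_X^{(t)}=\rho_X^+$ for $t\le T$. The data have the same law in both problems. So every estimator has mean square error at least $|w^+-w^-|^2/4$ in one of them. Note that $\epsilon R^{p+1}/\lambda\to0$ since $\theta>0$.

If $p=0$, let $\tau=\epsilon/m$ and $\delta^2=\tau/(2R)$, so that $\tau\to0$ and $R\delta\to0$. Take the two cells $\{(1/R,i\delta),(1/R+\tau,i\delta)\}$, $i=\pm1$, with label $1$. Let $\rho_X^\pm$ put mass $m$ on each of $(1/R,\pm\delta)$ and $(1/R+\tau,\mp\delta)$. The vector $(R,0)$ attains $\mathcal E^*$. The regularizing functions are
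$$w^\pm=\frac{(1/R,\pm\delta)}{R^{-2}+\delta^2}.$$
Indeed, $w^\pm$ has value $1$ at both points, and the subgradients $-(1+R^2\delta^2)^{-1}$ and $0$ give stationarity. Thus $|w^+-w^-|^2\asymp\delta^2R^4\asymp\epsilon R/\lambda$.

If $p>0$, let $\tau=\epsilon/\mu\to0$, and define
$$\delta^2=\frac\tau{4(2^p-1)},\qquad c=\frac1{2^{p+3}R},\qquad\omega=2+2^p-\frac\tau2.$$
Take the two cells $\{(1,i\delta,0),(1-\tau,i\delta,0)\}$, $i=\pm1$, with label $-1$. Let $\rho_X^\pm$ put mass $\mu$ on each of $(1,\pm\delta,0)$ and $(1-\tau,\mp\delta,0)$. Let it also put mass $\lambda R\omega/c\asymp m$ on a point $(c,0,c)$ with label $1$. The vector $(-2,0,2+1/c)$ attains $\mathcal E^*$. Consider
$$w^\pm=R\big(1+\tau/2,\ \mp(2^p-1)\delta,\ \omega\big).$$
Its values at the three points are $R(1+\tau/4)$, $R(1-\tau/4-\tau^2/2)$ and $(3+2^p)/2^{p+3}$. The loss has slopes $(2R)^p$, $R^p$ and $-1$ there. Since $\mu R^p=\lambda R$, the gradient of $F_T$ vanishes, so $w^\pm$ is the regularizing function. Finally $|w^+-w^-|^2=(2^p-1)R^2\tau$, which gives (26). ■

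### A.2 Proof of Theorem 6

We use the methods of Assouad and Le Cam (Tsybakov, 2009), with $Y=[-1,1]$.

*First example.* Let $m=\frac14T^{-\beta/(1+\beta)}$ and $n=\lceil T^{(1-\beta)/(1+\beta)}\rceil$. Take the uniform distribution on $n$ points with orthonormal features. At the $i$th point the label is $\pm1$ with mean $m\varsigma_i$, where the $\varsigma_i$ are independent fair signs. The conditional risk equals $1$ at $0$ and has minimum $1-m$ at $\varsigma_i$. So (24) holds with $R=\sqrt n$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $3m^2T/n\le3/16$. By Pinsker's inequality, every estimator gets each sign wrong with probability at least $\frac14$. A wrong sign costs at least $m/n$, both in risk and in misclassification error. This gives the lower bound $T^{-\beta/(1+\beta)}$ for both errors.

*Second example.* Let $\epsilon=\frac12T^{-\min\{b,1\}}$. Choose a power of two $R\ge2$ with $R\asymp\epsilon^{-(1-\beta)/(2(\beta+\nu))}$. Put $m=\epsilon R^{p+1}/2\asymp\epsilon^{\beta/(\beta+\nu)}$. Then (24) holds.

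Let $P_0$ give probability $m$ to $y=1/R$ and the rest to $y=0$. Obtain $P_1$ by moving probability $\epsilon$ from $y=0$ to $y=-1$. The conditional risks are
$$Q_0(u)=1-m+m\phi(u/R),\qquad Q_1(u)=Q_0(u)+\epsilon(\phi(-u)-1).$$
Each has a minimizer in $[-1,R]$, and $Q_i(0)-\min Q_i\le2m$. Every $u\le3R/4$ has excess risk at least $m/4$ for $Q_0$. For $u>R/2$ the slope of $Q_1$ is at least $\epsilon R^p-m/R=m/R$. So every $u>3R/4$ has excess risk at least $m/4$ for $Q_1$.

Take one cell $\{x',x''\}$ with $\tau=\epsilon$ and $\Phi\equiv1$. Let $\rho_X$ be concentrated at $x''$, let $\rho_{x'}=P_0$, and let $\rho_{x''}$ be $P_0$ or $P_1$. Then (2) and (6) hold. If $b\le1$, sample at $x'$ up to time $T$. This satisfies (1), and the two sample laws coincide. If $b>1$, sample at $x''$. The two laws then have total variation distance at most $T\epsilon=\frac12$.

In either case, every estimator has expected excess risk at least $m/16$ for one of the two problems. ■

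### A.3 Proof of the Lower Bounds in Theorems 3 and 4

For Theorem 4, the first example of A.2 gives $T^{-\beta/(1+\beta)}$. It remains to obtain $T^{-2b\beta/(1+\beta)}$ under (10). Let $\epsilon=T^{-b}$, $m=\epsilon^{2\beta/(1+\beta)}$ and $\tau=\epsilon/m$. Draw independent fair signs $\varsigma_0,\dots,\varsigma_{2T}$.

For $1\le i\le2T$, cell $i$ consists of points $(i,k)$, $k\in\{-1,0,1\}$, with feature $(k\tau,0)$ and label $\varsigma_i$. The limit marginal puts mass $m/(2T)$ on $(i,\varsigma_0\varsigma_i)$. Up to time $T$, the sampling marginal puts this mass on $(i,0)$ instead. Both put mass $1-m$ on a further point with feature $(0,1)$ and label $1$. Since $m\tau=\epsilon$, condition (1) holds.

The vectors $0$, $(0,1)$ and $(\varsigma_0/\tau,1)$ approximate $f_c$ in $L^1_{\rho_X}$ with errors $1$, $m$ and $0$. As $m^{1-\beta}=\tau^{2\beta}$, condition (10) holds with $\mathcal D_0=2$.

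At least $T$ of the $2T$ cells are never visited. Given the data, the location $\varsigma_0\varsigma_i$ and the label $\varsigma_i$ in such a cell are independent fair signs. So every classifier has expected error at least $m/4$, while $\mathcal R(f_c)=0$.

For Theorem 3, take two points with features $0$ and $1$ and limit masses $1-\epsilon$ and $\epsilon$, where $\epsilon=T^{-b}$. Then $L_K$ is multiplication by $\epsilon$. Let $f_\rho=\pm\epsilon^{r-1/2}\Phi$, with noise uniform on $[-1,1]$, so that $\|g\|=1$. Sampling only the first point up to time $T$ satisfies (1) and reveals nothing about the sign. The mean square error is therefore at least $\epsilon^{2r-1}$ for one of the two signs. ■
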